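# Stability Conditions for Remote Control of Arbitrarily Many Systems over a Fixed Number of Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central controller observes the states of $N$ controllable linear plants whose modes are all unstable, and reaches their unbuffered actuators over $M$ shared lossy channels. For remote estimation, $N$ does not enter the stability condition, even if $M=1$. We show that for control this is false on one channel and true on a bounded number of channels. For independent memoryless channels with loss probability $p$, we give a number of channels, depending only on $p$ and the largest plant order, over which any number of loops can be mean-square stabilized if and only if each can be stabilized alone. For single-input plants of order at most $d$, where $d\ge2$, the least such number is at least two, equals two for small $p$, and grows exponentially with $d$ at fixed $p$. The lower bounds cover all nonlinear and state-dependent policies. For correlated Markov channels, a spectral condition on runs of successful transmissions reduces stabilizability to that of groups of bounded size.

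## I. Introduction

### A. Motivation

A wireless factory has many more feedback loops than frequency channels. Liu, Quevedo, Johansson, Vucetic and Li [1] found that this imbalance does not affect the stability of remote estimation. A gateway can keep $N$ estimation errors bounded if and only if $\rho_{\max}^2\lambda_\infty<1$, where $\rho_{\max}$ is the largest spectral radius of the plants and $\lambda_\infty$ depends only on the channels. They left the corresponding problem for control loops open.

Control is different because one sensor packet resets an estimation error, whereas one actuator packet moves the state only within the range of the input matrix. A plant with fewer inputs than unstable modes needs several packets. The earlier ones must be computed before it is known whether the later ones will arrive.

We therefore ask: **how many channels are needed before the number of control loops stops affecting stabilizability?**

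### B. Related Works

**Several estimators.** A sufficient condition for independent Markov channels was given in [2]. The exact condition of [1] was extended to semi-Markov channels in [3].

**One control loop.** Over a memoryless channel, the critical loss probability is $1/|\det\mathbf A|^2$ for a single-input plant with only unstable modes, and $1/\rho^2(\mathbf A)$ for a fully actuated plant [4], [5]. Multi-input plants were studied in [6]. A necessary determinant condition for the dual observation problem appears in [7].

**Several control loops.** Time-sharing and opportunistic designs [8]–[10] give each loop enough access to meet its own decay requirement, so their demands add up over the loops. The sufficient condition of [11] uses actuator buffers, which let one packet carry a sequence of inputs. We know of no earlier condition that is both exact and independent of $N$ for underactuated plants without buffers.

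### C. Contributions

We consider centralized state feedback, unbuffered actuators, and controllable plants with only unstable modes.

For independent memoryless channels, we prove a necessary and sufficient condition that holds for every $N$ once $M$ exceeds an explicit bound (Theorem 1). We also show that some bound on $M$ is unavoidable (Theorem 2). For single-input plants of order at most two, these results determine the required number of channels within a factor of two, up to rounding. It is exactly two when $p\le0.38$.

For the correlated Markov channels of [1], we give a spectral condition under which only groups of bounded size need to be checked (Theorem 3).

Both directions rest on weighted geometric means of the state norms. Geometric means are familiar from converses to data-rate theorems [12]. Here they also yield a policy, through an exponential-weights form of Blackwell's approachability idea [13]. The converse uses a Wronskian count adapted from the subspace designs of Guruswami and Kopparty [14], in the spirit of their use in list decoding [15].

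*Notations:* $|\cdot|$ is the Euclidean norm and $\rho(\cdot)$ the spectral radius. The joint spectral radius of a set of matrices is the largest exponential growth rate of their products. We write $\lesssim$ for an inequality up to a factor that is polynomial in the time $t$ and independent of the plant states.

## II. System Model

### A. Plants and Actuators

Loop $n\in\{1,\dots,N\}$ has order at most $d$ and obeys

$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\gamma_n(t)\mathbf B_n\mathbf u_n(t)+\mathbf w_n(t).\tag{1}$$

Here $\gamma_n(t)=1$ if a packet reaches actuator $n$ in slot $t$, and $\gamma_n(t)=0$ otherwise. The noises are i.i.d. in time and zero-mean Gaussian with covariances $\mathbf W_n\succ0$. They are independent of each other and of the channels. The stacked state is $\mathbf x(t)$, and $\rho_{\max}=\max_n\rho(\mathbf A_n)$.

**Assumption 1 (Unstable Modes).** Each pair $(\mathbf A_n,\mathbf B_n)$ is controllable, and every eigenvalue of $\mathbf A_n$ has modulus greater than one.

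### B. Markov Channel

As in [1], the channel state $\mathbf h(t)\in\{0,1\}^M$ is a Markov chain with states $\mathbf h_i$ and transition probabilities $p_{i,j}$. A packet sent on frequency $f$ arrives if and only if $h_f(t)=1$.

We call the channels *memoryless* if the $h_f(t)$ are independent over both $f$ and $t$, and each equals $0$ with probability $p\in(0,1)$. We put $q=1-p$.

### C. Transmission Scheduling and Control

**Assumption 2 (Known States).** In slot $t$, the controller knows the plant states up to time $t$ and the channel states up to time $t-1$.

**Assumption 3 (No Redundancy).** In each slot, a frequency serves at most one loop and a loop uses at most one frequency.

A policy is any measurable, possibly randomized, rule that chooses the schedule and the inputs from this information.

**Definition 1 (Mean-Square Stabilizability).** The loops are *stabilizable* if some policy for the noise-free system gives $\mathsf E|\mathbf x(t)|^2\le C\beta^t|\mathbf x(0)|^2$, with constants $C$ and $\beta<1$, for all initial plant and channel states.

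Stabilizability makes the average cost

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E|\mathbf x(t)|^2$$

finite under noise. To see this, choose $T$ with $C\beta^T\le1/8$. Every $T$ slots, restart a noise-free copy of the system from the measured state and apply its inputs. Then $\mathsf E|\mathbf x(kT+T)|^2\le\frac14\mathsf E|\mathbf x(kT)|^2+C'$, and the second moments between restarts are bounded as well.

## III. Key Results

### A. Stability Conditions

Each proper $\mathbf A$-invariant subspace $\mathcal V$ induces a controllable pair $(\mathbf A_{\mathcal V},\mathbf B_{\mathcal V})$ on the quotient of the state space by $\mathcal V$. Define

$$\chi(\mathbf A,\mathbf B)=\max_{\mathcal V}|\det\mathbf A_{\mathcal V}|^{1/\operatorname{rank}\mathbf B_{\mathcal V}},\qquad \chi_{\max}=\max_n\chi(\mathbf A_n,\mathbf B_n).$$

A quotient that carries only a dominant eigenvalue, or a dominant conjugate pair, shows that $\chi\ge\rho(\mathbf A)$. For a single input, $\chi=|\det\mathbf A|$.

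The following single-loop test extends the familiar cases in [4]–[7]. We claim no priority for it.

**Lemma 1.** *Consider one loop, and let $p\in(0,1)$.*

*(i) If $\chi^2p\ge1$ and every packet is lost with conditional probability at least $p$, then the loop is not stabilizable, and $J=\infty$ under every policy.*

*(ii) If $\chi^2p<1$, there are a positive definite quadratic form $V$ and $\beta<1$ such that*

$$pV(\mathbf A\mathbf x)+q\min_{\mathbf u}V(\mathbf A\mathbf x+\mathbf B\mathbf u)\le\beta V(\mathbf x).\tag{2}$$

*Proof.* See Appendix A. ∎

For $\nu\ge1$, let $\mu_\nu\in(0,1)$ be the solution of $\sum_{i=1}^{\nu}pq^{i-1}\mu_\nu^{-i}=1$. It increases with $\nu$, and its equation gives

$$1-q^\nu\le\mu_\nu\le(1-q^\nu)^{1/\nu}\le(\nu p)^{1/\nu}.\tag{3}$$

The function $\psi(r)=\sum_{i=1}^{\nu-r}pq^{i-1}\mu_\nu^{-i}$ decreases from $\psi(0)=1$ to $\psi(\nu)=0$. It satisfies $\psi(\nu-1)\ge p$ and

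$$p\psi(0)+q\psi(r+1)=\mu_\nu\psi(r),\qquad 0\le r<\nu.\tag{4}$$

Hence $t$ memoryless transmissions contain no run of $\nu$ successes with probability at most $\mu_\nu^t/p$.

Finally, put $g_d=1/(2^{1/d}-1)$. Then $d\le g_d\le d/\ln2$ and $\sum_{i=1}^d\binom di g_d^{-i}=1$.

**Theorem 1.** *Let the channels be memoryless, and suppose that one of the following holds:*

*(a) $g_d^2\mu_d^M\le p$;*

*(b) all loops have a single input, and $g_d^2\mu_d^{M-1}<1$;*

*(c) all loops have a single input, $d=2$, and $(1-q^2)^M\le p$.*

*Then, for every $N$, the loops are stabilizable if and only if*

$$\chi_{\max}^2\,p<1.\tag{5}$$

*The same condition is necessary and sufficient for some policy to achieve $J<\infty$.*

Condition (5) is the one that applies when every loop owns a channel. Conditions (a)–(c) depend neither on $N$ nor on the margin in (5).

To show that a condition on $M$ is needed, let $\mathcal P(l,s)$ be the plant of order $l$ with $s\le l$ inputs given by

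$$\mathbf A=\rho\mathbf U,\qquad [\mathbf U]_{i,j}=\binom{i-1}{j-1},\qquad \mathbf B=\begin{bmatrix}\mathbf I_s\\ \mathbf 0\end{bmatrix},\qquad\rho>1.$$

The matrix $\mathbf U$ is unit lower triangular with nonzero subdiagonal. Its quotients are therefore given by the first $k$ coordinates, $1\le k\le l$, and $\chi=\rho^{l/s}$.

**Theorem 2.** *Let the channels be memoryless, let $\nu\ge2$, and suppose that*

$$\rho^2\mu_\nu^M>1.\tag{6}$$

*Consider either of the following plants:*

*(a) the single-input plant $\mathcal P(2\nu-2,1)$, for which $\chi=\rho^{2\nu-2}$;*

*(b) the plant $\mathcal P(\nu s,s)$ with $s$ sufficiently large, which has controllability index $\nu$ and $\chi=\rho^\nu$.*

*For all sufficiently large $N$, $N$ copies of the plant are not stabilizable. Under noise, $\mathsf E|\mathbf x(t)|^2$ grows at least exponentially for every policy.*

Let $M^\star(p,d)$ be the least number of memoryless channels for which (5) is sufficient for every finite family of single-input loops of order at most $d$. Theorem 1(a) gives $M^\star(p,1)=1$.

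**Corollary 1.** *For $d\ge2$ and $\nu=\lfloor d/2\rfloor+1$,*

$$\max\left\{2,\ \frac{\ln p}{(2\nu-2)\ln\mu_\nu}\right\}\le M^\star(p,d)\le2+\frac{2\ln g_d}{\ln(1/\mu_d)}.$$

*Moreover:*

*(i) $M^\star(p,d)=2$ if $dp<g_d^{-2d}$.*

*(ii) For fixed $p$, $\;q^{-d/2+o(d)}\le M^\star(p,d)\le q^{-d+o(d)}$.*

*(iii) With $R=\ln p/\ln(1-q^2)$, we have $R/2\le M^\star(p,2)\le\lceil R\rceil$. In particular, $M^\star(p,2)=2$ for $p\le(3-\sqrt5)/2\approx0.382$.*

*Proof.* If $\mu_\nu^{-M}<p^{-1/(2\nu-2)}$, choose $\rho^2$ between these numbers. The plant of Theorem 2(a) then satisfies both (5) and (6). This always happens for $\nu=2$ and $M=1$, because $\mu_2^2=p(\mu_2+q)>p$. The upper bounds come from Theorem 1(b) and (c). The remaining claims follow from (3) and from the equivalence of $R\le2$ with $p^2-3p+1\ge0$. ∎

**Example 1.** Take

$$\mathbf A=1.15\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}1\\0\end{bmatrix},\qquad p=\tfrac12,\qquad M=1.$$

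Any number of these plants can be remotely estimated, since $\rho^2p\approx0.66$. One can be controlled, since $\chi^2p\approx0.87$. A sufficiently large number cannot be controlled, since $\mu_2=(1+\sqrt5)/4$ and $\rho^2\mu_2\approx1.07$. □

We now turn to Markov channels. Suppose that $m\le M$ loops are served in every slot, and let $\mathbf r\in\{0,\dots,\nu-1\}^m$ count their current runs of successes. A selection rule $\mathbf v$ assigns distinct frequencies $v_1,\dots,v_m$ to each pair $(i,\mathbf r)$, where $i$ is the previous channel state. Define

$$[\mathbf E(\mathbf v)]_{(i,\mathbf r),(j,\mathbf r')}=p_{i,j}\prod_{a=1}^m\mathbf 1\{r'_a=(r_a+1)h_{j,v_a}\},\qquad \lambda_{\nu,m}=\min_{\mathbf v}\rho(\mathbf E(\mathbf v)).$$

The row sums of $\mathbf E(\mathbf v)^t$ are the probabilities that no run reaches length $\nu$ within $t$ slots. For memoryless channels, (4) gives $\lambda_{\nu,m}=\mu_\nu^m$.

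**Theorem 3.** *Let the channels be Markov. Choose gains $\mathbf F_n$ with $(\mathbf A_n+\mathbf B_n\mathbf F_n)^\nu=\mathbf 0$, and let $G$ bound the joint spectral radius of $\{\mathbf A_n,\mathbf A_n+\mathbf B_n\mathbf F_n\}$ for every $n$. Suppose that integers $k$ and $1\le m\le\min\{k,M\}$ satisfy*

$$\rho_{\max}^2\,(G/\rho_{\max})^{2m/k}\,\lambda_{\nu,m}<1.\tag{7}$$

*Then the loops are stabilizable if and only if every group of fewer than $k$ loops is stabilizable when it has the $M$ channels to itself. One can always take $\nu=d$ and $G=g_d\rho_{\max}$.*

A suitable $k$ exists whenever $\rho_{\max}^2\lambda_{\nu,M}<1$. For memoryless channels, this is the strict reverse of (6).

For fully actuated plants we can take $\nu=m=k=1$ and $G=\rho_{\max}$. Then (7) is the condition of [1]. Indeed, $\lambda_{1,1}=\lambda_\infty$, because the rows of $\mathbf E(\mathbf v)$ can be chosen independently [16, Eq. (2)].

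**Corollary 2.** *Let the frequencies be independent copies of a two-state Markov chain with transition probabilities $\alpha_{ij}\in(0,1)$, and fix finitely many plant types. There is an $M$ over which every finite family of loops of these types is stabilizable if and only if $\chi_{\max}^2\min\{\alpha_{00},\alpha_{10}\}<1$.*

### B. Proof of Necessity

Lemma 1(i) gives necessity in Theorem 1 and Corollary 2. Necessity in Theorem 3 holds because a controller can simulate absent loops. It remains to prove Theorem 2.

We will follow $\prod_n|\mathbf x_n|^{2/N}$. For large $N$, this product falls appreciably only when some state is brought almost exactly to zero. We show that this is no easier than obtaining a run of $\nu$ successes.

By (6), we can fix $K$ such that

$$\sigma=p^2q\,\mu_\nu^K\quad\text{satisfies}\quad\rho^2\sigma^{M/K}>1.\tag{8}$$

In case (b), take $s\ge\nu4^K$.

#### 1) Policy Representation

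Put $\mathbf B_t=\mathbf U^{-t-1}\mathbf B$. A *plan* for one loop is a finite binary tree. Each internal node $v$ carries an input $\mathbf u_v$ and a slot $t_v\ge0$, and slots increase strictly along each branch. The children $v0$ and $v1$ are reached with probabilities $p$ and $q$, and have states

$$\mathbf z_{v0}=\mathbf z_v,\qquad \mathbf z_{v1}=\mathbf z_v+\mathbf B_{t_v}\mathbf u_v.$$

This is the noise-free dynamics in coordinates that remove the open-loop motion.

Call a finitely supported sequence $(\mathbf u_t)$ *null* if $\sum_t\mathbf B_t\mathbf u_t=\mathbf 0$. Let $\pi_t$ extract the entry in slot $t$.

**Lemma 2.** *For $\mathcal P(l,s)$, every space $\mathcal Y$ of null sequences of finite dimension $m\ge1$ satisfies*

$$(s+m-1)\sum_t\dim\pi_t\mathcal Y\ge m(l+1).$$

*Proof.* See Appendix B. ∎

In case (a), a nonzero null sequence therefore has at least $2\nu-1$ nonzero entries. In case (b), it has more than $\nu$, so the controllability index is $\nu$. Also in case (b), $m(\nu s+1)/(s+m-1)>\nu m-1$ for $m\le2^K$. Thus every space of null sequences satisfies

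$$\sum_t\dim\pi_t\mathcal Y\ge\nu\dim\mathcal Y\qquad\text{if }\dim\mathcal Y\le2^K.\tag{9}$$

#### 2) Analysis of One Loop

**Lemma 3.** *A plan of depth at most $K$ with nonzero root state ends in a nonzero state with probability at least $\sigma$.*

*Proof.* Cut the tree at every node with zero state. This can only lower the probability in question. We construct levels $\ell(v)\in\{0,\dots,\nu\}$ with three properties:

- **(L1)** A leaf with zero state has level $\nu$.
- **(L2)** $\ell(v0)\le\ell(v)$. If $\mathbf u_v=\mathbf 0$, then also $\ell(v1)\le\ell(v)$.
- **(L3)** If $\mathbf u_v\ne\mathbf 0$, then $\ell(v0)+\ell(v1)\le\ell(v)+1$.

*Case (a).* Let $r(v)$ be the least number of nonzero inputs delivered on a path from $v$ to a zero leaf, or $\infty$ if there is no such path. Put $\ell(v)=\max\{0,\nu-r(v)\}$. Properties (L1) and (L2) are immediate, as is $\ell(v1)\le\ell(v)+1$. This gives (L3) when either child has level zero.

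Otherwise, subtract the delivered input sequences of minimizing paths through the two children. The difference is a nonzero null sequence, so $r(v0)+r(v1)+1\ge2\nu-1$. Hence $\ell(v0)+\ell(v1)\le2\le\ell(v)+1$.

*Case (b).* For each zero leaf below or equal to $v$, form the pair $(1,\mathbf u)$, where $\mathbf u$ is the sequence delivered between $v$ and that leaf. Let $\mathcal X_v$ be the span of these pairs. It has dimension at most $2^K$, and its elements $(a,\mathbf u)$ satisfy $a\mathbf z_v+\sum_t\mathbf B_t\mathbf u_t=\mathbf 0$. Define

$$f(\mathcal X)=\nu\dim\mathcal X-\sum_t\dim\pi_t\mathcal X,\qquad \ell(v)=\max_{\mathcal X\subseteq\mathcal X_v}f(\mathcal X),$$

where the maximum is over subspaces.

By (9), $f\le0$ on subspaces where $a=0$. Every $\mathcal X$ contains such a subspace of codimension at most one, so $0\le\ell(v)\le\nu$. At a zero leaf, $\mathcal X_v$ is spanned by $(1,\mathbf 0)$, which gives (L1). Inclusion of the spaces gives (L2).

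For (L3), take maximizers $\mathcal X_0$ and $\mathcal X_1$ at the two children. Embed $\mathcal X_1$ in $\mathcal X_v$ by placing $a\mathbf u_v$ in slot $t_v$. Its image $\mathcal X_1'$ has $f(\mathcal X_1')\ge f(\mathcal X_1)-1$. Elements of $\mathcal X_0$ vanish in slot $t_v$, so $a=0$ on $\mathcal X_0\cap\mathcal X_1'$. Since dimension is modular and each $\dim\pi_t$ is submodular,

$$\ell(v)\ge f(\mathcal X_0+\mathcal X_1')\ge f(\mathcal X_0)+f(\mathcal X_1')-f(\mathcal X_0\cap\mathcal X_1')\ge\ell(v0)+\ell(v1)-1.$$

*Both cases.* At an internal node, either both children have level at most $\ell(v)$, or $\ell(v1)=\ell(v)+1$ and $\ell(v0)=0$. By (4),

$$p\psi(\ell(v0))+q\psi(\ell(v1))\ge\mu_\nu\psi(\ell(v)).$$

By induction and (L1), a subtree of depth at most $j$ rooted at $v$ ends in a nonzero state with probability at least $\mu_\nu^j\psi(\ell(v))$.

Now follow the plan from its root. If no nonzero input is sent, the state stays nonzero. At the first nonzero input, (L3) gives a child of level at most $(\nu+1)/2<\nu$. That child is reached with probability at least $pq$. From there, the final state is nonzero with probability at least $p\mu_\nu^K$. ∎

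**Lemma 4.** *There is $c>0$, depending only on $l$, $s$ and $K$, with the following property. Let $T\ge2$, and consider a plan of depth at most $K$ with root state $\mathbf z$ and all slots below $T$. Its final state has norm at least $T^{-c}|\mathbf z|$ with probability at least $\sigma$.*

*Proof.* For a nonempty set $\mathcal L$ of leaves, let $\mathbf D$ be the matrix that maps the root state and all inputs to the states at those leaves. Its size is bounded. Its entries are integers bounded by a polynomial in $T$, because $\mathbf U$ is an integer unipotent matrix.

The product of the nonzero eigenvalues of $\mathbf D^\top\mathbf D$ is a positive integer. Hence the least nonzero singular value of $\mathbf D$ is at least a fixed negative power of $T$. Suppose that every vector in $\ker\mathbf D$ has zero root state. Projection onto $(\ker\mathbf D)^\perp$ then preserves the root state, so some leaf in $\mathcal L$ has norm at least $T^{-c}|\mathbf z|$, for a suitable $c$.

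Now let $\mathcal L$ consist of all leaves of smaller norm. If it is nonempty, some vector in $\ker\mathbf D$ has nonzero root state. This vector defines a plan whose states vanish on $\mathcal L$. By Lemma 3, $\mathcal L$ has probability at most $1-\sigma$. ∎

Enlarge $c$ so that $\|\mathbf U^{-t}\|\le T^c$ for $0\le t\le T$.

#### 3) Proof of Theorem 2

Define

$$\boldsymbol\xi_n(t)=\mathbf x_n(t)+\sum_{i\ge0}\mathbf A^{-i-1}\mathbf w_n(t+i).$$

The added series has bounded second moment, and $\boldsymbol\xi_n$ obeys (1) without noise. Almost surely, $\boldsymbol\xi_n(0)\ne\mathbf 0$ for all $n$. We condition on all the noise and on the controller's random seed, which leaves the law of the channels unchanged. The argument below also covers the noise-free system started with every $\mathbf x_n(0)\ne\mathbf 0$.

Put $\eta=2/N$ and $T=N^2$. Divide the time axis of each loop into episodes. An episode ends after $K$ packets have been sent to that loop or after $T$ slots, whichever comes first. In an episode that starts at $t_0$, the vector

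$$\mathbf z_n(t)=\rho^{-t}\mathbf U^{-(t-t_0)}\boldsymbol\xi_n(t)$$

evolves as in a plan, with rescaled inputs and with slots counted from $t_0$.

Let $H(j,\tau,\mathbf z)$ be the infimum of $\mathsf E|\text{final state}|^\eta$ over plans from $\mathbf z$ of depth at most $j$ with slots in $[\tau,T)$. Then $H\le|\mathbf z|^\eta$, with equality if $j=0$ or $\tau=T$. For $j\ge1$, $\tau<T$ and every $\mathbf u$,

$$H(j,\tau,\mathbf z)\le\min\big\{H(j,\tau+1,\mathbf z),\ pH(j-1,\tau+1,\mathbf z)+qH(j-1,\tau+1,\mathbf z+\mathbf B_\tau\mathbf u)\big\}.\tag{10}$$

Let $H_n(t)$ be this function evaluated at loop $n$'s remaining packets, elapsed slots and current state. When a new episode starts, $\mathbf z$ is replaced by $\mathbf U^\tau\mathbf z$ for some $\tau\le T$. By Lemma 4, this multiplies $H_n$ by at least

$$\kappa=\sigma T^{-2c\eta}=\sigma N^{-8c/N}<1.$$

Let $Q(t)$ be the total number of episodes completed by time $t$. Different loops use independent channels, so (10) shows that $\kappa^{-Q(t)}\prod_nH_n(t)$ is a submartingale. Moreover, $Q(t)\le Mt/K+t/N$. The arithmetic–geometric mean inequality gives

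$$\frac1N\,\mathsf E|\boldsymbol\xi(t)|^2\ge\rho^{2t}T^{-2c}\,\mathsf E\prod_nH_n(t)\ge T^{-2c}\big(\rho^2\kappa^{M/K+1/N}\big)^t\prod_nH_n(0).$$

The last product is positive by Lemma 4. As $N\to\infty$, the base of the exponential tends to $\rho^2\sigma^{M/K}$, which exceeds one by (8). Averaging over the conditioning completes the proof. ∎

### C. Proof of Sufficiency

All systems in this subsection are noise-free. For nonnegative weights $\omega_n$, write

$$\Pi_\omega(\mathbf x)=\prod_{n:\,\omega_n>0}|\mathbf x_n|^{2\omega_n}.$$

#### 1) Policy Construction

**Lemma 5.** *Let the channels be Markov. Suppose that for every probability vector $\omega$, every initial state with all $|\mathbf x_n(0)|=1$, and every initial channel state, some policy gives $\mathsf E\,\Pi_\omega(\mathbf x(T))<1/2$ at some time $T$. Then the loops are stabilizable.*

*Proof.* Each such policy can be taken deterministic. Record it as a finite table that gives schedules and inputs as functions of the channel history. For a fixed table, consider

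$$\mathsf E\Big(\sum_n\omega_n|\mathbf x_n(T)|^{2\eta}\Big)^{1/\eta}.\tag{11}$$

For $\eta>0$, this is continuous in $\omega$ and in the initial state. As $\eta\downarrow0$, it decreases to $\mathsf E\,\Pi_\omega(\mathbf x(T))$. Each table therefore makes (11) less than $1/2$ on a neighborhood of its own weights and initial state, for all small $\eta$. By compactness, finitely many tables and one value of $\eta$ cover all cases.

Put $\Phi(\mathbf x)=(\sum_n|\mathbf x_n|^{2\eta})^{1/\eta}$, which lies between $|\mathbf x|^2/N$ and $N^{1/\eta}|\mathbf x|^2$. The policy operates in frames. If a frame starts in state $\mathbf x\ne\mathbf 0$, compute the weights and directions

$$\omega_n=|\mathbf x_n|^{2\eta}/\Phi(\mathbf x)^\eta,\qquad \mathbf x_n/|\mathbf x_n|,$$

using a fixed unit vector when $\mathbf x_n=\mathbf 0$. Apply the first table that covers them, with the inputs of loop $n$ multiplied by $|\mathbf x_n|$.

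By (11), each frame at least halves the expectation of $\Phi$. Frames have length at most some $\bar T$, and the state grows by a bounded factor within a frame. Time $t$ belongs to a frame of index at least $\lfloor t/\bar T\rfloor$, so

$$\mathsf E|\mathbf x(t)|^2\le C\sum_{j\ge\lfloor t/\bar T\rfloor}2^{-j}|\mathbf x(0)|^2.$$

This is the exponential decay required by Definition 1. ∎

The lemma is useful because $\Pi_\omega$ vanishes as soon as *one* loop of positive weight is brought to zero.

We use deadbeat feedback for this purpose. Consider a controllable single-input pair with characteristic polynomial $\zeta^j+a_1\zeta^{j-1}+\dots+a_j$. In canonical coordinates its state is $(y_{t-j+1},\dots,y_t)$, and deadbeat feedback gives

$$y_{t+1}=-(1-\gamma(t))\sum_{i=1}^ja_iy_{t+1-i}.\tag{12}$$

A run of $j$ successes sets the state to zero.

**Lemma 6.** *Every loop has a gain $\mathbf F$ such that $(\mathbf A+\mathbf B\mathbf F)^d=\mathbf 0$ and the joint spectral radius of $\{\mathbf A,\mathbf A+\mathbf B\mathbf F\}$ is at most $g_d\rho(\mathbf A)$.*

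*Proof.* See Appendix C. ∎

#### 2) Analysis of One Channel

**Lemma 7.** *Let a nonempty group of single-input loops share one memoryless channel. Suppose that $\Delta=\max_n|\det\mathbf A_n|$ satisfies $\Delta^2p<1$, and that the loops have positive weights with sum $\Omega\le1$. Then some policy achieves $\mathsf E\,\Pi_\omega(\mathbf x(t))\lesssim\theta^t\,\Pi_\omega(\mathbf x(0))$, for either of the following values:*

*(i) $\theta=g_d^{2\Omega}\mu_d^{1-\Omega}$;*

*(ii) $\theta=\Delta^\Omega\sqrt{1-q^2}$, provided that $d=2$.*

*Proof of (i).* The policy removes the fastest modes first. For each loop, the real Schur form gives invariant subspaces $\mathcal V_0\supset\mathcal V_1\supset\dots\supset\{\mathbf 0\}$, starting from the whole space. Each step removes one real eigenvalue or one conjugate pair, in order of decreasing modulus.

Moving the state from $\mathcal V_{i-1}$ into $\mathcal V_i$ is a *task* of size $j=\operatorname{codim}\mathcal V_i$. The $j$ largest eigenvalue moduli have product at most $\Delta$. Hence every eigenvalue on $\mathcal V_{i-1}$ has squared modulus at most $p^{-1/j}$.

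Perform the tasks of all loops one at a time, in order of increasing size. During a task, apply (12) to the quotient by $\mathcal V_i$ until a run of $j$ successes occurs. Measure time from the start of the task, and let $\tau$ be its duration.

Every waiting loop is either at zero or has a next task of size at least $j$. Its squared norm therefore grows by a factor $\lesssim p^{-t/j}$.

For the active loop $n$, we have $|a_i|\le\binom ji\Delta$. Since $\Delta\sqrt p<1$, (12) gives

$$\|y_{t+1}\|_{L^2}\le\sum_{i=1}^j\binom ji\|y_{t+1-i}\|_{L^2},$$

so $\|y_t\|_{L^2}\lesssim g_d^t|\mathbf x_n(0)|$. The remaining coordinates follow the open-loop dynamics on $\mathcal V_i$, driven linearly by the quotient state.

The event $\{\tau\ge t\}$ requires that no run occur in slots $t',\dots,t-2$. This requirement is independent of the state at time $t'$. Also, $p^{-1/j}\mu_j\le j^{1/j}\le g_d^2$ by (3). Therefore

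$$\big\|\mathbf x_n(t)\mathbf 1\{\tau\ge t\}\big\|_{L^2}\lesssim\sum_{t'=0}^tg_d^{t'}\big(p^{-1/j}\mu_j\big)^{(t-t')/2}|\mathbf x_n(0)|\lesssim g_d^t|\mathbf x_n(0)|.$$

Hölder's inequality now gives

$$\mathsf E\big[\Pi_\omega(\mathbf x(t))\mathbf 1\{\tau\ge t\}\big]\lesssim\theta^t\,\Pi_\omega(\mathbf x(0)),\tag{13}$$

because

$$p^{-(\Omega-\omega_n)/j}\,g_d^{2\omega_n}\mu_j^{1-\omega_n}=\big(p^{-1/j}\mu_j\big)^{\Omega-\omega_n}g_d^{2\omega_n}\mu_j^{1-\Omega}\le\theta.$$

Condition at the start of each task and sum (13) over the possible durations. The number of tasks is fixed, so the sum adds only a polynomial factor. After the last task, $\Pi_\omega=0$.

*Proof of (ii).* First perform all tasks of size one. If some loop is scalar, this makes $\Pi_\omega$ zero. Otherwise, each squared norm subsequently grows by a factor $\lesssim\Delta^t$ when its loop is left alone.

Choose one loop $(\mathbf A,\mathbf b)$, of weight $\omega_n$. Use its next delivered packet to make $\mathbf A\mathbf x_n$ a multiple of $\mathbf b$ in the following slot. This is possible because $\mathbf b$ and $\mathbf A\mathbf b$ form a basis. Each of these preliminary steps waits for just one success. Each therefore satisfies (13), since $p\Delta^{2\Omega}\le\Delta^\Omega\sqrt p\le\theta$.

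Now repeat the following cycle, which starts in a slot numbered $0$ with $\mathbf A\mathbf x_n=c\mathbf b$.

1. In slot $0$, send $-c$. If it arrives, the state becomes zero.
2. Otherwise, send $-c\operatorname{Tr}(\mathbf A^\tau)$ in slots $\tau=1,2,\dots$ until a packet arrives.
3. After that success, in slot $\tau$, wait until slot $2\tau$.

By the Cayley–Hamilton theorem, the success in step 2 gives

$$\mathbf x_n(\tau+1)=c\big(\mathbf A^\tau-\operatorname{Tr}(\mathbf A^\tau)\mathbf I\big)\mathbf b=-c(\det\mathbf A)^\tau\mathbf A^{-\tau}\mathbf b.$$

A new cycle thus starts in slot $2\tau$, with $|c|$ multiplied by at most $\Delta^\tau$. Such a cycle has probability $qp^\tau$, and

$$\sum_{\tau\ge1}qp^\tau(1-q^2)^{-\tau}=1.$$

By induction, a cycle starts $t$ slots after the first one with probability at most $(1-q^2)^{t/2}$. By then, $|c|^2$ has grown by at most $\Delta^t$.

It remains to bound an unfinished cycle of age $t$. Let $r_1\ge r_2$ be the eigenvalue moduli of $\mathbf A$. If the success occurred in slot $\tau$, with $t/2\le\tau<t$, then $|\mathbf x_n(t)|\lesssim|c|r_1^\tau r_2^{t-\tau}$. If no success has occurred, the same bound holds with $\tau=t$. The contribution to $\mathsf E|\mathbf x_n(t)|^{2\omega_n}$ is therefore

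$$\lesssim|c|^{2\omega_n}\max_{t/2\le\tau\le t}p^\tau\big(r_1^\tau r_2^{t-\tau}\big)^{2\omega_n}\le|c|^{2\omega_n}\big(\Delta^{\omega_n}\sqrt p\big)^t.$$

The last inequality follows by checking the two endpoints. Sum over the start of the last cycle, use $p\le1-q^2$, and include the factor $\Delta^{(\Omega-\omega_n)t}$ for the waiting loops. ∎

#### 3) Completion of the Proofs

*Proof of Theorem 3.* We verify the hypothesis of Lemma 5. If fewer than $k$ weights are positive, stabilize the corresponding group. The sum of its squared norms bounds $\Pi_\omega$.

Otherwise, choose the $m$ loops with the smallest positive weights. Their total weight is at most $m/k$. Apply the gains $\mathbf F_n$ to them, using a rule that attains $\lambda_{\nu,m}$, and leave the other loops alone. A run of $\nu$ successes for any chosen loop makes $\Pi_\omega$ zero. For every $\epsilon>0$, it follows that

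$$\mathsf E\,\Pi_\omega(\mathbf x(t))\le C_\epsilon\Big(\rho_{\max}^2(G/\rho_{\max})^{2m/k}\lambda_{\nu,m}+\epsilon\Big)^t.$$

By (7), this tends to zero for small $\epsilon$. The last assertion of the theorem is Lemma 6. ∎

*Proof of Theorem 1.* Assume (5). By Lemma 1(ii), any group of at most $M$ loops is stabilizable on dedicated channels.

In case (a), $\rho_{\max}^2p<1$ implies $(g_d\rho_{\max})^2\mu_d^M<1$. Apply Theorem 3 with $\nu=d$ and $k=m=M$.

In cases (b) and (c), use Lemma 5. Dedicated channels handle any $\omega$ with at most $M$ positive entries. Otherwise, divide the loops of positive weight into $M$ nonempty groups, and apply Lemma 7 to each group on its own channel. The groups evolve independently and their weights sum to one. The resulting rate is $g_d^2\mu_d^{M-1}<1$ in case (b), and $\Delta(1-q^2)^{M/2}\le\Delta\sqrt p<1$ in case (c), where $\Delta=\chi_{\max}$. ∎

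*Proof of Corollary 2.* Put $p=\min\{\alpha_{00},\alpha_{10}\}$ and $a=\min_{i,j}\alpha_{ij}$. A fixed frequency assignment gives $\lambda_{d,m}\le(1-a^d)^{m/d}$. Thus (7) holds with $k=m$ for some $m$ independent of $N$. It suffices to stabilize each plant type on its own bank of $b$ frequencies, and then to take $M=mb$.

Call a frequency *good* if its conditional loss probability is $p$. If the bank has a good frequency, use it with the minimizing input in (2). Otherwise send nothing, in which case $V$ grows by a factor of at most $\beta/p$.

Let $\widetilde V=V$ when the bank has a good frequency, and $\widetilde V=V/p$ otherwise. The unused frequencies evolve independently of the packet outcome. With probability at least $1-(1-a)^{b-1}$, one of them is good in the next slot. Hence

$$\mathsf E\big[\widetilde V(t+1)\mid\text{past}\big]\le\beta\Big(1+\frac{(1-a)^{b-1}}p\Big)\widetilde V(t).$$

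The factor is less than one for large $b$. ∎

## IV. Conclusions

Without actuator buffers, loops that are individually stabilizable need not be stabilizable together on one channel. For memoryless channels, a number of channels that depends only on the loss probability and the plant order removes all dependence on the number of loops. For single-input loops of order at most $d$, where $d\ge2$, that number is two on sufficiently reliable channels and is exponential in $d$ at a fixed loss probability.

Three questions remain open. We have not found the stability region for given $N$ when $M<M^\star$. The exponential base of $M^\star$ is known only to lie between $q^{-1/2}$ and $q^{-1}$. For correlated Markov channels, Theorem 3 does not supply an explicit test for the small groups.

## Appendix

### A. Proof of Lemma 1

For $V(\mathbf x)=\mathbf x^\top\mathbf P\mathbf x$, write the left side of (2) as $\mathbf x^\top\mathcal R(\mathbf P)\mathbf x$. If $\mathbf P\succ0$, then

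$$\mathcal R(\mathbf P)=\mathbf A^\top\mathbf P^{1/2}(\mathbf I-q\mathbf Q)\mathbf P^{1/2}\mathbf A,$$

where $\mathbf Q$ is the orthogonal projector onto the range of $\mathbf P^{1/2}\mathbf B$. Hence

$$\det\mathcal R(\mathbf P)=p^{\operatorname{rank}\mathbf B}(\det\mathbf A)^2\det\mathbf P.\tag{14}$$

(i) Pass to a quotient that attains $\chi$, and put $\mathbf P_t=\mathcal R^t(\mathbf I)$. By (14), $\det\mathbf P_t\ge1$, so $\|\mathbf P_t\|\ge1$. Increasing the loss probability can only increase $\mathcal R$. Backward induction therefore gives, for every policy,

$$\mathsf E|\mathbf x(t)|^2\ge\mathbf x(0)^\top\mathbf P_t\mathbf x(0)+\sum_{i<t}\operatorname{Tr}(\mathbf P_i\mathbf W).$$

Without noise, the first term excludes uniform exponential decay. With $\mathbf W\succ0$, the sum grows at least linearly.

(ii) Fix $\epsilon>0$. Normalize $\mathcal R(\mathbf P)+\epsilon\mathbf I$ to have trace one. For small $c>0$, this defines a continuous map of $\{\mathbf P\succeq c\mathbf I:\operatorname{Tr}\mathbf P=1\}$ into itself. Brouwer's theorem gives $\mathbf P_\epsilon\succ0$ of trace one with

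$$\mathcal R(\mathbf P_\epsilon)+\epsilon\mathbf I=\beta_\epsilon\mathbf P_\epsilon.$$

If some $\beta_\epsilon<1$, then (2) holds. Otherwise, let $\mathbf P\ne\mathbf 0$ be a limit point as $\epsilon\downarrow0$. Passing to the limit for each fixed state and input gives

$$\mathbf P\preceq\mathcal R(\mathbf P)\preceq\mathbf A^\top\mathbf P\mathbf A.$$

Thus $\ker\mathbf P$ is invariant under $\mathbf A^{-1}$, and hence under $\mathbf A$. On the quotient by this kernel, $\mathbf P$ is positive definite. Equation (14) then gives $\chi^2p\ge1$, a contradiction. ∎

### B. Proof of Lemma 2

Identify a state with the coefficients of $\zeta^{-1},\dots,\zeta^{-l}$ in an expansion at infinity. Then $\mathbf U$ is the substitution $\zeta\mapsto\zeta-1$. A sequence $(\mathbf u_t)$ is null exactly when

$$\sum_t\sum_{j=1}^s\frac{u_{t,j}}{(\zeta+t+1)^j}=O(\zeta^{-l-1}).$$

A basis of $\mathcal Y$ gives $m$ linearly independent rational functions. Their Wronskian is nonzero and vanishes at infinity to order at least $m(l+1)$.

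For a given $t$, a change of basis leaves only $\dim\pi_t\mathcal Y$ of these functions with a pole at $-t-1$. The change multiplies the Wronskian by a nonzero constant. Derivatives of order below $m$ have poles of order at most $s+m-1$. The Wronskian therefore has a pole of order at most $(s+m-1)\dim\pi_t\mathcal Y$ there, and it has no poles other than these points. A nonzero rational function has as many poles as zeros on the Riemann sphere, which proves the claim. ∎

### C. Proof of Lemma 6

Let $\mathcal V_i$ be the invariant subspace generated by the first $i$ columns of $\mathbf B$, omitting columns that add nothing. In a basis adapted to this chain, $\mathbf A$ is block triangular, and the $i$th diagonal block is controllable from the $i$th input.

Let that input apply the deadbeat gain of its own block. Then $\mathbf A+\mathbf B\mathbf F$ is block triangular with nilpotent diagonal blocks, so its $d$th power is zero.

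A diagonal block of order $j$ obeys (12) with $|a_i|\le\binom ji\rho(\mathbf A)^i$. For every loss sequence, its state therefore grows at rate at most $g_j\rho(\mathbf A)$. The off-diagonal blocks add only a polynomial factor, and $g_j\le g_d$. ∎
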